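# Two-Stage Submodular Maximization without Exchange Bijections

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we revisit the task of shrinking a ground set so that each of several monotone submodular functions keeps a valuable independent set of a given matroid. Stan et al. (2017) proved that their algorithm ReplacementGreedy solves this task within a factor of $\frac12(1-\frac1{e^2})$. Their analysis pairs the current solution with an optimal one through Brualdi's exchange theorem. We prove the same guarantee, for the same algorithm and for all matroids, with no pairing. One telescoping sum takes its place, and the only exchange property we use is the augmentation axiom. A separate example shows that the constant is exact for this algorithm.

## 1. Introduction

A recommender system that maximizes a different submodular utility for every user can save time by first choosing a small set of items that serves most users well. Balkanski et al. (2016) formalized this choice as *two-stage submodular maximization*. The main theorem of Stan et al. (2017, Theorem 3) gives a fast $\frac12(1-e^{-2})$-approximation for it under an arbitrary matroid constraint.

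The difficulty in that theorem is that inserting an element into an independent set $T$ may force another element out. One has to show that these losses, summed over the elements of an optimal set, total at most $f(T)$. The original proof does so in four steps:

1. It invokes Brualdi's theorem that two independent sets of equal size can be matched by feasible swaps (Brualdi, 1969; Schrijver, 2003, Corollary 39.12a). That theorem is usually derived from the matching theorem of Hall or König.
2. It adapts the matching to sets of unequal size.
3. It bounds the loss of each matched swap by a deletion marginal $f(T)-f(T\setminus\{y\})$.
4. It uses injectivity of the matching and a further submodular inequality to bound the sum of these marginals.

We replace all four steps by one observation. If $v_j$ is the best value of at most $j$ elements of $T$, then *among any $j$ independent elements, one can be inserted into $T$ at a loss of at most $v_j-v_{j-1}$.* This follows from the definitions in a few lines, and the bounds telescope. Our proof relies on no cited result.

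**Related work** The algorithm, the inequality in Lemma 1 below, and the averaging step that turns it into a recurrence are due to Stan et al. (2017). Our contribution is the proof of that inequality. When all gains vanish, it reduces to the bound of Fisher et al. (1978) that a local optimum has half the optimal value.

Fujii & Soma (2018) extend ReplacementGreedy to dictionary selection, building an exchange condition into their definition of the constraints. Tang (2023) treats non-monotone functions under a cardinality constraint, again with an exchange map. Mitrovic et al. (2018) avoid the map in their streaming analysis by averaging over all swaps, which relies on every swap being feasible under a cardinality constraint. Bruggmann & Zenklusen (2019) obtain a related local search inequality, with multipliers on the neighbors of a solution, from polyhedral geometry and the Lovász extension. Nikolaou et al. (2025) study the online problem and survey further extensions.

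Two devices in our proof are classical. Peeling elements off an independent set by augmenting smaller sets comes from the analysis of the greedy algorithm on matroids (Rado, 1957; Edmonds, 1971; Fisher et al., 1978). Tracking a geometrically shrinking gap goes back to Nemhauser et al. (1978). We are not aware of an earlier use of the values $v_j$ to pay for swaps.

## 2. Problem Setup

Let $(\Omega,\mathcal I)$ be a matroid with $n$ elements and rank $r\ge1$, and write $A+x$ for $A\cup\{x\}$. Thus $\mathcal I$ is nonempty, is closed under taking subsets, and satisfies the *augmentation axiom*: if $A,J\in\mathcal I$ and $|A|<|J|$, then $A+x\in\mathcal I$ for some $x\in J\setminus A$.

Let $f_1,\dots,f_m:2^\Omega\to\mathbb R_+$ be monotone and submodular. Each such function $f$ has diminishing returns:

$$f(B\cup Y)-f(B)\le f(A\cup Y)-f(A)\qquad\text{for all }A\subseteq B\subseteq\Omega,\ Y\subseteq\Omega. \tag{1}$$

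Indeed, submodularity gives $f(A\cup Y)+f(B)\ge f(B\cup Y)+f((A\cup Y)\cap B)$, and the last set contains $A$.

Let $\mathcal I(S)$ be the family of independent subsets of $S$. For an integer budget $\ell\ge1$, the objective and its optimal value are

$$G_m(S)=\frac1m\sum_{i=1}^m\max_{T\in\mathcal I(S)}f_i(T),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G_m(S).$$

We fix a set $S^{m,\ell}$ attaining $\mathrm{OPT}$.

## 3. Algorithm

For $T\in\mathcal I$ and $x\in\Omega$, a *move* for $(x,T)$ is an independent set obtained from $T+x$ by deleting at most one element. The marginal gain and the replacement gain of $x$ are

$$\Delta_i(x,T)=f_i(T+x)-f_i(T),\qquad \nabla_i(x,T)=\max_{B\text{ a move for }(x,T)}f_i(B)-f_i(T).$$

Since $T$ is itself a move, $\nabla_i(x,T)\ge0$.

This is the replacement gain that Stan et al. define by cases. If $T+x$ is independent, it is a best move by monotonicity. Otherwise the moves are $T$ and the feasible swaps of $x$ for an element of $T$. Ties may be broken arbitrarily throughout.

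> **Algorithm 1** ReplacementGreedy (Stan et al., 2017)
>
> Start with $S=T_1=\dots=T_m=\emptyset$ and repeat $\ell$ times:
>
> 1. Choose $x^*\in\Omega$ maximizing $\sum_{i=1}^m\nabla_i(x^*,T_i)$, and add it to $S$.
> 2. For each $i$ with $\nabla_i(x^*,T_i)>0$, replace $T_i$ by a move for $(x^*,T_i)$ of largest $f_i$-value.
>
> Output $S,T_1,\dots,T_m$.

**Theorem 1** (Stan et al., 2017, Theorem 3). *ReplacementGreedy makes $O(\ell mnr)$ function evaluations. Its output satisfies $|S|\le\ell$, $T_i\in\mathcal I(S)$ for every $i$, and*

$$G_m(S)\ \ge\ \frac1m\sum_{i=1}^m f_i(T_i)\ \ge\ \frac12\Big(1-\frac1{e^2}\Big)\mathrm{OPT}.$$

We prove this in Section 4. The following remark, proved in the appendix and not needed for the theorem, shows that no analysis of the algorithm can give a larger constant.

**Remark 1.** *The constant in Theorem 1 is best possible for ReplacementGreedy under every tie-breaking rule, even for weighted coverage functions and a partition matroid of rank two.*

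## 4. Analysis

We first consider a single function and omit its index.

**Lemma 1.** *For all $T,O\in\mathcal I$, we have $\sum_{x\in O}\nabla(x,T)\ge f(O)-2f(T)$.*

*Proof.* For $j\ge0$, let $v_j=\max\{f(A):A\subseteq T,\ |A|\le j\}$. We claim that every independent set $J$ of size $j\ge1$ contains an element $x$ with

$$\Delta(x,T)-\nabla(x,T)\le v_j-v_{j-1}. \tag{2}$$

Let $A\subseteq T$ attain $v_{j-1}$. Since $|A|<|J|$, some $x\in J$ makes $A+x$ independent. Augment $A+x$ from $T$ until it has at least $|T|$ elements, and call the result $B$. Then $Y=(T+x)\setminus B$ is a subset of $T$ with at most one element. Hence $B$ is a move and $f(A\cup Y)\le v_j$. Using (1),

$$\Delta(x,T)-\nabla(x,T)\ \le\ f(B\cup Y)-f(B)\ \le\ f(A\cup Y)-f(A)\ \le\ v_j-v_{j-1},$$

which proves the claim.

Apply the claim to $O$, remove the element it provides, and repeat on what remains, keeping $T$ fixed. The bounds (2) add up to $v_{|O|}-v_0\le f(T)$. Therefore

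$$\sum_{x\in O}\nabla(x,T)\ \ge\ \sum_{x\in O}\Delta(x,T)-f(T)\ \ge\ f(T\cup O)-2f(T)\ \ge\ f(O)-2f(T).$$

The middle inequality follows by adding the elements of $O$ to $T$ one at a time and applying (1). The last is monotonicity. □

*Proof of Theorem 1.* Each round adds at most one element to $S$, and every move is an independent subset of $T_i+x^*$. So $|S|\le\ell$ and $T_i\in\mathcal I(S)$, which also gives the first inequality of the theorem. A round examines at most $r+2$ moves for each of the $nm$ pairs $(x,i)$, which gives the evaluation count.

Let $X_t$ be the value of $\frac1m\sum_i f_i(T_i)$ after $t$ rounds, and let $O_i$ maximize $f_i$ over $\mathcal I(S^{m,\ell})$. Consider the sets $T_i$ at the start of round $t+1$. The choice of $x^*$, the nonnegativity of the gains, and Lemma 1 give

$$\ell\,(X_{t+1}-X_t)\ \ge\ \frac1m\sum_{x\in S^{m,\ell}}\sum_{i=1}^m\nabla_i(x,T_i)\ \ge\ \frac1m\sum_{i=1}^m\sum_{x\in O_i}\nabla_i(x,T_i)\ \ge\ \mathrm{OPT}-2X_t.$$

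Thus the nonincreasing gap $D_t=\mathrm{OPT}-2X_t$ satisfies $D_{t+1}\le(1-\frac2\ell)D_t$. If $D_\ell\le0$, then $X_\ell\ge\frac12\mathrm{OPT}$ and we are done. Otherwise every $D_t$ is positive, and $1-\frac2\ell\le e^{-2/\ell}$ yields

$$D_\ell\le e^{-2}D_0\le e^{-2}\,\mathrm{OPT}.$$

This says that $X_\ell\ge\frac12(1-e^{-2})\,\mathrm{OPT}$. □

## 5. Conclusions

We have derived the full guarantee of ReplacementGreedy directly from the augmentation axiom and diminishing returns. The proof does not reconstruct Brualdi's matching. Different elements of $O$ may displace the same element of $T$, and the sets $A$ used at different steps need not be nested. Losses are charged to the increments $v_j-v_{j-1}$ rather than to elements of $T$, so the swaps never have to be coordinated.

## A. Omitted Proofs

*Proof of Remark 1.* Let $\ell=2h$ with $h\ge2$, put $\rho=1-1/h$, and fix $0<\epsilon<\rho^\ell$. The ground set is the union of two classes,

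$$\{a_1,\dots,a_\ell,\ p_1,\dots,p_h\}\qquad\text{and}\qquad\{q_1,\dots,q_h\}.$$

A set is independent if it has at most one element from each class. Put $w_s=\rho^{s-1}/h$ for $1\le s\le\ell$ and $w_{\ell+1}=\rho^\ell-\epsilon$, so that $\sum_{s\ge t}w_s=\rho^{t-1}-\epsilon$. For $1\le s\le\ell+1$ and $1\le j\le h$, take the weighted coverage function

$$f_{s,j}(A)=w_s\,\mathbf 1[p_j\in A]+w_s\,\mathbf 1[a_s\in A\text{ or }q_j\in A],$$

where the condition $a_{\ell+1}\in A$ is read as false.

We show by induction that round $t$ selects $a_t$, and that just before this round $T_{s,j}=\{a_s\}$ for $s<t$ and $T_{s,j}=\emptyset$ for $s\ge t$. This description of the sets holds for $t=1$. Suppose it holds for some $t\le\ell$.

A function with $s<t$ offers no gain, since the only subset of any $\{a_s,x\}$ worth more than $w_s$ is the dependent set $\{a_s,p_j\}$. The remaining functions give the following total gains:

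- $0$ to each $a_s$ with $s<t$;
- $hw_s=\rho^{s-1}$ to each $a_s$ with $s\ge t$;
- $\rho^{t-1}-\epsilon$ to each $p_j$ and each $q_j$.

So $a_t$ is the unique maximizer. The sets $T_{t,j}$ become $\{a_t\}$ and the others are unchanged, which completes the induction.

The output $S=\{a_1,\dots,a_\ell\}$ has $m\,G_m(S)=h(1-\rho^\ell)$. Every pair $\{p_j,q_j\}$ is independent, so the $\ell$ elements $p_1,\dots,p_h,q_1,\dots,q_h$ show that $m\,\mathrm{OPT}\ge2h(1-\epsilon)$. Hence

$$\frac{G_m(S)}{\mathrm{OPT}}\le\frac{1-(1-2/\ell)^\ell}{2(1-\epsilon)},$$

and the right side tends to $\frac12(1-e^{-2})$ as $\epsilon\to0$ and $\ell\to\infty$. □
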